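# Q-Superlinear Convergence with One Proximal Evaluation per Iteration when the Moreau–Yosida Gradient Has an Injective Directional Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukushima and Qi minimized a nonsmooth convex function on $\Re^n$ at a Q-superlinear rate, using approximate generalized Hessians of its Moreau–Yosida regularization. They assumed that the gradient $g$ of the regularization is semismooth and BD-regular at the solution. We present a deterministic secant algorithm that solves one proximal subproblem per iteration, with relative error tending to zero, and uses no Hessians, function values or linear systems. It converges to a solution whenever one exists. If $g$ has an injective directional derivative at a solution, a strictly weaker assumption than theirs, the whole sequence of evaluation points converges Q-superlinearly. We also show that injectivity cannot be dropped for any deterministic method based on values and gradients of the regularization. The algorithm stores all past iterates, and inner iterations are not counted.

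## 1 Introduction

Given a closed proper convex function $f:\Re^n\to\Re\cup\{+\infty\}$, we wish to solve

$$\text{minimize}\quad f(x). \tag{1}$$

For a fixed $\lambda>0$, the Moreau–Yosida regularization of $f$ is

$$F(x)=\min_{z}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\}. \tag{2}$$

It has the same minimizers as $f$, and its gradient $g=\nabla F$ is Lipschitz continuous. Evaluating $g(x)$ amounts to solving the subproblem in (2).

Fukushima and Qi [9] applied an approximate Newton method to $F$. Their main result [9, Theorem 4] gives Q-superlinear convergence when $g$ is semismooth and BD-regular at the solution and increasingly accurate generalized Hessians of $F$ are supplied. Later Newton-type methods also use second-order information. Examples are the coderivative method of [13], the lazy Hessian method of [1], and the method of [8] for composite problems. The bundle method of [10] obtains R-superlinear convergence from higher derivatives of selection functions.

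Quasi-Newton methods avoid such information [4, 7, 17, 22], but their superlinear convergence theorems require $g$ to be differentiable at the solution. The same restriction occurs for Broyden's method on nonsmooth equations [11]. It excludes even $f(x)=\max\{x,0\}+x^2/2$. Secant methods that allow a kink at the solution have been given in one dimension and for equations with a known piecewise or composite structure [14, 20]. To our knowledge, no method using only one value of $g$ per iteration was known to be Q-superlinearly convergent under the hypotheses of [9].

The purpose of this paper is to give such a method. Each step extrapolates along the line through the current proximal point and a suitably chosen earlier one. Suppose that $g$ has a directional derivative $H$ at a solution $\bar x$, and that $H$ vanishes only at the origin. Let $m\le n-1$ be the largest dimension of a set on which $H$ is constant. If a memory parameter of the algorithm is at least $m$, we prove that

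$$\|x^{k+m+1}-\bar x\|=o(\|x^k-\bar x\|),$$

where $\{x^k\}$ consists of *all* points at which $g$ is evaluated. Convergence is thus Q-superlinear when $H$ is injective, and in particular under the hypotheses of [9]. Conversely, we show that every deterministic method using values of $F$ and $g$ fails to be Q-superlinear on some problem with $m\ge1$. The convergence theorem extends to maximal monotone operators and, under a compactness assumption, to Hilbert spaces.

Several ingredients come from earlier work. Prediction from the most similar past state is the method of analogues [16], and the packing argument behind our rate estimate is familiar from nearest neighbor estimation [15]. Kojima and Shindo [14] keep separate secant information for each smooth piece of an equation. Homogeneous models go back to Jacobson and Oksman [12], and extrapolation of proximal iterates appears in [2]. Our safeguard adapts ideas from [5, 22]. The linear independence argument for $m\ge1$ resembles one in [6], and the negative result uses a resisting oracle as in [19].

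## 2 Preliminaries

Replacing $f$ by $\lambda f$, we assume from now on that $\lambda=1$. Let $p(x)$ be the minimizer in (2).

**Proposition 1** *The function $F$ is finite, convex and differentiable, and $\inf F=\inf f$. We have $g(x)=x-p(x)\in\partial f(p(x))$, and $g(x)=0$ if and only if $x$ solves (1). Both $G=p$ and $G=g$ satisfy*

$$\|G(x)-G(x')\|^2\le\langle G(x)-G(x'),x-x'\rangle\qquad\text{for all }x,x'. \tag{3}$$

*In particular, both mappings are nonexpansive.*

**Proof.** See [3, Chapters 12 and 16]. □

Our local assumption is the following.

**(A)** The point $\bar x$ solves (1), the limit $H(d)=\lim_{t\downarrow0}g(\bar x+td)/t$ exists for every $d$, and $H(d)\neq0$ for $d\ne0$.

Under (A), let $m$ be the largest dimension of the affine hull of a set $\{d\mid H(d)=w\}$. Thus $m=0$ exactly when $H$ is injective.

**Proposition 2** *Suppose that (A) holds.*

*(i) $H$ is positively homogeneous and satisfies (3), and $g(x)=H(x-\bar x)+o(\|x-\bar x\|)$.*

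*(ii) The solution $\bar x$ is unique, and there is $\kappa$ such that $\|g(x)\|\le\|x-\bar x\|\le\kappa\|g(x)\|$ near $\bar x$.*

*(iii) $\langle H(d),d\rangle>0$ for $d\ne0$, and $H(d)=H(d')$ implies $\langle H(d),d-d'\rangle=0$. In particular, $m\le n-1$.*

**Proof.** The mappings $d\mapsto g(\bar x+td)/t$ satisfy (3). They are therefore equicontinuous and converge uniformly on bounded sets, which gives (i). Since $\|H\|$ has a positive minimum on the unit sphere, the inequalities in (ii) follow. The solution set is convex, so its isolated point $\bar x$ is its only point.

By (3), $\langle H(d),d\rangle\ge\|H(d)\|^2$. If $H(d)=H(d')=w$, then for $t>0$,

$$0\le\langle H(td)-H(d'),td-d'\rangle=(t-1)\langle w,td-d'\rangle .$$

Letting $t$ tend to $1$ from either side proves (iii). □

The mapping $g$ is *BD-regular* at $\bar x$ if every limit of Jacobians $\nabla g(x)$, as $x\to\bar x$ through points of differentiability, is nonsingular. Semismoothness [21] implies directional differentiability, and we need nothing more from it. By a *model* we mean a finite convex function $q$ that is positively homogeneous of degree two and positive away from the origin.

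**Proposition 3** *Let $\bar x$ solve (1).*

*(i) If $g$ is directionally differentiable and BD-regular at $\bar x$, then $\|H(d)-H(d')\|\ge c\|d-d'\|$ for some $c>0$ and all $d,d'$. Hence (A) holds with $m=0$.*

*(ii) If $f(x)=f(\bar x)+q(x-\bar x)+o(\|x-\bar x\|^2)$ for a model $q$, then (A) holds, and $m=0$ if and only if $q$ is strictly convex.*

**Proof.** (i) The Jacobians of $g$ are symmetric, positive semidefinite and bounded. By BD-regularity and compactness, their eigenvalues are at least some $c>0$ on a ball around $\bar x$. Integrating along almost every segment and using continuity, we get $\langle g(x)-g(x'),x-x'\rangle\ge c\|x-x'\|^2$ on this ball. The inequality passes to $H$.

(ii) The functions $f_t(u)=(f(\bar x+tu)-f(\bar x))/t^2$ converge to $q$ uniformly on bounded sets. The vector $(p(\bar x+td)-\bar x)/t$ has norm at most $\|d\|$ and minimizes $f_t+\frac12\|\cdot-d\|^2$. It therefore converges to the minimizer of $q+\frac12\|\cdot-d\|^2$. Thus $H$ exists, and $H(d)=w$ if and only if $w\in\partial q(d-w)$. For $w=0$ this forces $d=0$. Finally, $q$ is strictly convex if and only if no two points share a subgradient. □

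Assumption (A) with $m=0$ implies neither of the two hypotheses of [9]. For $n=1$, the mapping $g(x)=\int_0^x(\frac12+\frac14\sin\frac1t)\,dt$ has $H(d)=d/2$ but is not semismooth at $0$. For $n=2$, the model $f(x)=(x_1^4+x_2^4)^{1/2}$ is strictly convex, so $m=0$. Its Hessian is singular on the axes, and so is $\nabla g$, which rules out BD-regularity.

## 3 Algorithm

We use inexact evaluations as in [9]. If $z$ is $\varepsilon$-optimal in (2), then $\|(x-z)-g(x)\|\le\sqrt{2\varepsilon}$ by [9, Lemma 1]. Fix numbers $\eta_k\in(0,\frac12]$ with $\eta_k\to0$, and put $\delta_k=(k+1)^{-3}$. At $x^k$ we require a vector $g^k$ such that

$$\|g^k-g(x^k)\|\le\min\{\eta_k\|g^k\|,\ \delta_k\}. \tag{4}$$

Unless $x^k$ is optimal, this is achieved once $\varepsilon$ is small enough. The relative bound corresponds to condition (i) of [9, Theorem 3]. We write

$$r_k=\|g^k\|,\qquad w^k=g^k/r_k,\qquad p^k=x^k-g^k .$$

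To motivate the step, suppose that $g(x)=H(x-\bar x)$ exactly, with $H$ injective. If $w^j=w^k$, then $p^j$ and $p^k$ lie on one ray from $\bar x$, at distances proportional to $r_j$ and $r_k$. Linear extrapolation to zero residual then gives $\bar x$. Exact matches are not to be expected, but compactness of the sphere forces better and better approximate ones.

To cover noninjective $H$ as well, we compare the last $\ell+1$ evaluations, where $\ell\ge0$ is a fixed integer. The mapping $\psi(u)=u/(1+\|u\|)$ is a homeomorphism from $\Re^{2n}$ onto its open unit ball. For $k\ge\ell$, define

$$u^{k,i}=\psi\Big(\frac{x^{k-i}-x^k}{r_k},\ \frac{g^{k-i}}{r_k}\Big),\qquad i=0,\dots,\ell,$$

$$J_k=\{j\mid \ell\le j<k,\ r_j\ge2r_k\},\qquad s(k,j)=r_j+\sum_{i=0}^{\ell}\|u^{k,i}-u^{j,i}\| .$$

We put $J_k=\emptyset$ for $k<\ell$. Since $u^{k,0}=(0,w^k/2)$, the score for $\ell=0$ is simply $s(k,j)=r_j+\frac12\|w^k-w^j\|$.

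**Algorithm:**

**Step 0 (Initialization).** Choose $x^0\in\Re^n$ and $\ell\ge0$. Set $k:=0$.

**Step 1 (Evaluation).** Compute $g^k$ satisfying (4). If $g^k=0$, stop.

**Step 2 (Anchor).** If $k=0$, or $x^k$ was produced by Step 3, or $r_k\le r_a/2$, set $a:=k$.

**Step 3 (Fallback).** If $k-a>\ell$, set $x^{k+1}:=p^a$ and $k:=k+1$, and return to Step 1.

**Step 4 (Secant step).** If $J_k=\emptyset$, set $y^k:=p^k$. Otherwise let $j=j_k$ minimize $s(k,\cdot)$ over $J_k$, and set

$$y^k:=p^k+\frac{r_k}{r_j-r_k}\,(p^k-p^j). \tag{5}$$

Let $x^{k+1}$ be the projection of $y^k$ onto the ball with center $x^a$ and radius $\sqrt{r_a}$. Set $k:=k+1$ and return to Step 1. □

Iteration $k$ needs one evaluation and $O((\ell+1)nk)$ further operations. If the algorithm stops, then $x^k$ is optimal by (4). In all convergence statements we assume that it does not stop. The values taken by $a$ are called *anchors*.

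The next lemma shows that good matches are eventually always available. Let $s_k=\min_{j\in J_k}s(k,j)$, with $s_k=+\infty$ if $J_k=\emptyset$.

**Lemma 1** *If $r_k\to0$, then $s_k\to0$, $j_k\to\infty$ and $w^k-w^{j_k}\to0$.*

**Proof.** Suppose that $s_k\ge c>0$ for all $k$ in an infinite set $\mathcal K$. We may assume that the bounded vectors $(u^{k,0},\dots,u^{k,\ell})$ converge along $\mathcal K$. Take $j\in\mathcal K$ so large that $r_j<c/2$ and $\sum_i\|u^{k,i}-u^{j,i}\|<c/2$ for all later $k\in\mathcal K$. For large $k\in\mathcal K$ we have $j\in J_k$, and hence $s_k<c$, a contradiction.

The other assertions follow from $0<r_{j_k}\le s_k$ and $\|w^k-w^{j_k}\|\le2s_k$. □

## 4 Global Convergence

**Theorem 1** *If $f$ is bounded from below, then $r_k\to0$ and every accumulation point of $\{x^k\}$ solves (1). If (1) has a solution, then the whole sequence $\{x^k\}$ converges to a solution.*

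**Proof.** Let $a_0<a_1<\cdots$ be the anchors. There are infinitely many, since $a_{i+1}-a_i\le\ell+2$. Put $\rho_i=r_{a_i}$. Call $i$ *successful* if $x^{a_{i+1}}$ was produced by Step 4. In that case

$$\rho_{i+1}\le\rho_i/2,\qquad\|x^{a_{i+1}}-x^{a_i}\|\le\sqrt{\rho_i}. \tag{6}$$

Otherwise $x^{a_{i+1}}=p^a$ with $a=a_i$, and nonexpansiveness of $p$ gives

$$\|g(p^a)\|\le\|p^a-p(x^a)\|+\|p(x^a)-p(p^a)\|\le\delta_a+\rho_i .$$

Hence $\sqrt{\rho_{i+1}}\le\sqrt{\rho_i}+\sqrt{2\delta_{a_i}}$. Since $\sum_k\sqrt{\delta_k}<\infty$, these estimates show that $\{\rho_i\}$ converges and that

$$\sum_{i\text{ successful}}\sqrt{\rho_i}<\infty. \tag{7}$$

If infinitely many $i$ are successful, then $\rho_i\to0$ by (7). If not, then $x^{a_{i+1}}=x^{a_i}-g^{a_i}$ for all large $i$. As $g$ is nonexpansive,

$$F(x^{a_{i+1}})\le F(x^{a_i})-\tfrac12\|g(x^{a_i})\|^2+\tfrac12\delta_{a_i}^2. \tag{8}$$

Since $F$ is bounded from below, we again obtain $\rho_i\to0$.

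Every $x^k$ with $a_i\le k<a_{i+1}$ is within $\sqrt{\rho_i}$ of $x^{a_i}$. Therefore $g(x^k)\to0$ and $r_k\to0$, and all accumulation points are solutions.

Now let $x^*$ be any solution. By (6) and nonexpansiveness of $p$,

$$\|x^{a_{i+1}}-x^*\|\le\|x^{a_i}-x^*\|+\epsilon_i, \tag{9}$$

where $\epsilon_i=\sqrt{\rho_i}$ for successful $i$ and $\epsilon_i=\delta_{a_i}$ otherwise. The $\epsilon_i$ are summable, so $\|x^{a_i}-x^*\|$ converges. In particular $\{x^{a_i}\}$ has an accumulation point, which is a solution. Taking this point as $x^*$ shows that $x^{a_i}\to x^*$, and hence $x^k\to x^*$. □

## 5 Superlinear Convergence

We now prove the main result.

**Theorem 2** *Suppose that (A) holds and $\ell\ge m$. Then $x^k\to\bar x$, the fallback step is taken only finitely often, and*

$$\|x^{k+m+1}-\bar x\|=o(\|x^k-\bar x\|).$$

*In particular, if $H$ is injective, then $\{x^k\}$ converges to $\bar x$ Q-superlinearly for every choice of $\ell$.*

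**Proof.** By Theorem 1 and Proposition 2, $x^k\to\bar x$ and $r_k\to0$. Put $d^k=(x^k-\bar x)/r_k$. From (4) and Proposition 2 we have, for large $k$,

$$\tfrac12\le\|d^k\|\le2\kappa,\qquad g^k=H(x^k-\bar x)+o(\|x^k-\bar x\|). \tag{10}$$

Write $j=j_k$ and $\mu_k=r_j/(r_j-r_k)\in(1,2]$. Formula (5) is equivalent to

$$y^k-\bar x=\mu_kr_k\big[(d^k-w^k)-(d^j-w^j)\big]. \tag{11}$$

Hence, by Lemma 1,

$$y^k-\bar x=\mu_kr_k(d^k-d^{j_k})+o(r_k)=O(r_k). \tag{12}$$

For a large anchor $a$, the ball in Step 4 contains $\bar x$, because $\|x^a-\bar x\|=O(r_a)$. The projection therefore does not increase the distance to $\bar x$, and (10) and (12) give

$$r_{k+1}=O(r_k)\quad\text{at secant steps.} \tag{13}$$

At most $\ell+1$ secant steps use the same anchor. For these, $r_k=O(r_a)$ and $\|y^k-x^a\|=O(r_a)$. Thus $x^{k+1}=y^k$ at every sufficiently late secant step.

We claim that

$$r_{k+m+1}=o(r_k) \tag{14}$$

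as $k\to\infty$ through indices for which iterations $k,\dots,k+m$ are all secant steps.

Suppose not. Then $r_{k+m+1}/r_k$ is bounded away from zero along a subsequence. By (13), so are all the intermediate ratios, and they are also bounded above. Passing to a further subsequence, we may assume that

$$\frac{r_{k+i}}{r_k}\to t_i>0,\qquad\frac{x^{k+i}-\bar x}{r_k}\to z_i\neq0\qquad(0\le i\le m+1),$$

and that $\mu_{k+i}\to\bar\mu_i\in[1,2]$ for $0\le i\le m$. By (10), $g^{k+i}/r_k\to H(z_i)$.

Fix $0\le\nu\le i\le m$, and put $j=j_{k+i}$ and $j'=j-(i-\nu)$. Dividing (12) at iteration $k+i$ by $r_k$, we find

$$d^j\to(z_i-z_{i+1}/\bar\mu_i)/t_i. \tag{15}$$

Since $i-\nu\le\ell$ and $s_{k+i}\to0$, the vectors $u^{j,i-\nu}$ and $u^{k+i,i-\nu}$ have the same limit, namely $\psi\big((z_\nu-z_i,H(z_\nu))/t_i\big)$. Continuity of $\psi^{-1}$ gives

$$\frac{x^{j'}-x^j}{r_j}\to\frac{z_\nu-z_i}{t_i},\qquad\frac{g^{j'}}{r_j}\to\frac{H(z_\nu)}{t_i}. \tag{16}$$

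By (15) and (16), $(x^{j'}-\bar x)/r_j\to(z_\nu-z_{i+1}/\bar\mu_i)/t_i$. Now $j'\to\infty$ by Lemma 1, so we may apply (10) at $j'$ and compare with the second limit in (16). This yields

$$H(z_\nu-z_{i+1}/\bar\mu_i)=H(z_\nu)\qquad(0\le\nu\le i\le m). \tag{17}$$

Taking $\nu=0$ in (17), we see that $z_1,\dots,z_{m+1}$ lie in the subspace parallel to the affine hull of $\{d\mid H(d)=H(z_0)\}$. This subspace has dimension at most $m$. On the other hand, (17) and Proposition 2(iii) give

$$\langle H(z_\nu),z_i\rangle=0\quad(\nu<i),\qquad\langle H(z_\nu),z_\nu\rangle>0 .$$

The matrix $(\langle H(z_\nu),z_i\rangle)_{\nu,i=1}^{m+1}$ is thus triangular and nonsingular, so $z_1,\dots,z_{m+1}$ are linearly independent. This contradiction proves (14).

If a fallback step is taken from the anchor $a$, then iterations $a,\dots,a+\ell$ were secant steps and $r_{a+m+1}>r_a/2$. By (14), this happens only finitely often. Hence (14) holds along the whole sequence, and (10) completes the proof. □

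Combining this with Proposition 3(i), we recover the conclusion of [9, Theorem 4] without generalized Hessians.

**Corollary 1** *If $g$ is semismooth and BD-regular at a solution $\bar x$, then $\{x^k\}$ converges to $\bar x$ Q-superlinearly for every $\ell\ge0$.*

Under stronger hypotheses the rate can be made explicit.

**Theorem 3** *Let $n\ge2$ and $\ell=0$. Suppose that $g$ is directionally differentiable and BD-regular at a solution $\bar x$, that $g(x)=H(x-\bar x)+O(\|x-\bar x\|^2)$, and that $\|g^k-g(x^k)\|=O(r_k^2)$. Then there is a constant $C$ such that*

$$\|x^k-\bar x\|\le\big(Ck^{-1/(n-1)}\big)^k\qquad(k\ge1).$$

**Proof.** We now have $H(d^k)=w^k+O(r_k)$. Since $r_k\le r_{j_k}\le s_k$, Proposition 3(i) gives $d^k-d^{j_k}=O(s_k)$. By (10), (11) and Theorem 2, there are $k_0$ and $C_1$ such that, for $k\ge k_0$,

$$r_{k+1}\le C_1s_kr_k,\qquad r_{k+1}\le r_k/2,\qquad s_k\le1 .$$

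In particular, $j\in J_k$ whenever $k_0\le j<k$.

Let $0<t\le1$. Only $O(1+\log(1/t))$ indices $k\ge k_0$ have $r_k>t/2$. If $j<k$ are two of the remaining indices and $s_k>t$, then $\|w^k-w^j\|=2(s(k,j)-r_j)>t$. A $t$-separated subset of the unit sphere has $O(t^{1-n})$ points. Therefore at most $C_2t^{1-n}$ indices $k\ge k_0$ satisfy $s_k>t$.

It follows that the $i$-th largest of these $s_k$ is at most $(C_2/i)^{1/(n-1)}$. Hence

$$r_{k_0+N}\le r_{k_0}\,C_1^N\,(C_2^N/N!)^{1/(n-1)},$$

and the result follows from (10) and $N!\ge(N/e)^N$. □

## 6 Necessity of Injectivity

In this section a *method* is any deterministic rule that chooses $x^{k+1}$ from the exact values $F(x^j)$ and $g(x^j)$, $j\le k$. A method that stops is regarded as repeating its last point. Q-superlinear convergence to $\bar x$ means that, for every $\varepsilon>0$, we have $\|x^{k+1}-\bar x\|\le\varepsilon\|x^k-\bar x\|$ for all large $k$.

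For a model $q$, let $\mathcal F(q)$ be the class of finite convex functions satisfying

$$f(x)=f(\bar x)+\alpha q(x-\bar x)+o(\|x-\bar x\|^2)$$

for some $\bar x$ and some $\alpha\in[1,2]$. Each such function has the unique minimizer $\bar x$.

**Theorem 4** *Let $q$ be a model. There is a method whose evaluation points converge Q-superlinearly to the minimizer of every $f\in\mathcal F(q)$ if and only if $q$ is strictly convex.*

**Proof.** Sufficiency follows from Proposition 3(ii) and Theorem 2.

Suppose that $q$ is not strictly convex, and fix a method. There are points $d'\ne d''$ with a common subgradient $v$, and $v\ne0$. Homogeneity gives $\langle v,d\rangle=2q(d)$ for $d\in\{d',d''\}$. Together with $q(d'')-q(d')=\langle v,d''-d'\rangle$, this shows that $q(d')=q(d'')$. Put

$$\Delta=\|d'-d''\|,\qquad L=\max\{\|d'\|,\|d''\|\}+2\|v\| .$$

By homogeneity and local Lipschitz continuity, there are $b,B>0$ such that

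$$b\|u\|^2\le q(u)\le B\|u\|^2,\qquad|q(u+e)-q(u)|\le B\|e\|(\|u\|+\|e\|). \tag{18}$$

Let $\alpha_i=1+2^{-i}$, $\gamma_i=\alpha_i-\alpha_{i+1}=2^{-i-1}$ and $\varepsilon_i=\tau\gamma_i$. Here $\tau>0$ is a small constant depending only on $b$, $B$ and $L$.

We construct functions

$$h_i=\alpha_iq(\cdot-c_i)+\beta_i,\qquad f_i=\max\{h_0,\dots,h_i\},$$

starting from $c_0=0$, $\beta_0=0$ and $k_{-1}=-1$. At stage $i$ two properties hold: $f_i=h_i$ near $c_i$, and the points $x^j$, $j\le k_{i-1}$, generated on $f_i$ differ from $c_i$. If the run on $f_i$ does not converge Q-superlinearly to $c_i$, we are done, because $f_i\in\mathcal F(q)$. Assume that it does.

*Choice of a scale.* The subgradients of $f_i$ at $z$ near $c_i$ are $O(\|z-c_i\|)$. Hence $\|x-c_i\|=O(\|p(x)-c_i\|)$ when $p(x)$ is near $c_i$, and $p(x)=c_i$ only for $x=c_i$. We can therefore find $k_i>k_{i-1}$ and an arbitrarily small $R_i>0$ such that

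$$\|x^{k_i}-c_i\|\le\varepsilon_iR_i,\qquad\|p(x^j)-c_i\|\ge R_i\quad(j<k_i). \tag{19}$$

Indeed, if the run hits $c_i$, let $k_i$ be the first hitting index. Otherwise take $k_i$ large and $R_i=\min_{j<k_i}\|p(x^j)-c_i\|$, and use Q-superlinear convergence.

Let $U_i$ be the open ball with center $c_i$ and radius $R_i$, and put $\sigma_i=\varepsilon_iR_i$. We take $R_i$ so small that $f_i=h_i$ on $U_i$. For $i\ge1$ we also require $\overline U_i\subset U_{i-1}$ and $R_i\le\min\{R_{i-1}/2,\ \Delta\sigma_{i-1}/4\}$.

*Two indistinguishable continuations.* Put $\beta_{i+1}=\beta_i+b\gamma_iR_i^2/2$. For $d\in\{d',d''\}$, define

$$c=x^{k_i}-\sigma_i(d+\alpha_{i+1}v),\qquad h=\alpha_{i+1}q(\cdot-c)+\beta_{i+1}.$$

With $u=(x-c_i)/R_i$ and $e=(c-c_i)/R_i$, we have $\|e\|\le(L+1)\tau\gamma_i$ and

$$\frac{h(x)-h_i(x)}{R_i^2}=\alpha_{i+1}q(u-e)-\alpha_iq(u)+\frac{b\gamma_i}2 .$$

For small $\tau$, the bounds (18) give

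$$h\le h_i\ \text{ outside }U_i,\qquad h>h_i\ \text{ where }\|x-c_i\|\le(L+2)\sigma_i, \tag{20}$$

$$h_i(x)-h(x)\le2B\gamma_i\|x-c\|^2\quad\text{for all }x. \tag{21}$$

To check these, note that the displayed quotient is at most $(4B\|e\|-b\gamma_i/2)\|u\|^2$ when $\|u\|\ge1$. It is at least $b\gamma_i/2-2B\|u\|^2$ for all $u$. For (21), put $u'=u-e$. The negative of the quotient is at most

$$B\gamma_i\|u'\|^2+2B\|e\|(\|u'\|+\|e\|)-b\gamma_i/2,$$

and $2\|e\|\|u'\|\le\gamma_i\|u'\|^2+\|e\|^2/\gamma_i$.

By (19) and (20), the function $\max\{f_i,h\}$ majorizes $f_i$ and agrees with it at $p(x^j)$ for $j<k_i$. The answers at these $x^j$ are therefore unchanged. Also by (20), it equals $h$ near $c$ and near $z=c+\sigma_id$. Since $x^{k_i}-z=\sigma_i\alpha_{i+1}v\in\partial h(z)$, its proximal point at $x^{k_i}$ is $z$. The answers there are

$$g(x^{k_i})=\sigma_i\alpha_{i+1}v,\qquad F(x^{k_i})=\beta_{i+1}+\sigma_i^2\big(\alpha_{i+1}q(d)+\tfrac12\alpha_{i+1}^2\|v\|^2\big).$$

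They do not depend on the choice of $d$, so neither does $x^{k_i+1}$. The two candidates for $c$ are $\Delta\sigma_i$ apart. Let $c_{i+1}$ be one of them for which

$$\|x^{k_i+1}-c_{i+1}\|\ge\Delta\sigma_i/2. \tag{22}$$

The points $x^j$ with $j<k_i$ differ from $c_{i+1}$, because their proximal points lie outside $U_i$. So does $x^{k_i}$, because $v\ne0$. This completes stage $i$.

*The limit.* If the construction never ends, let $f=\sup_ih_i$. This is a finite convex function, and the balls $U_i$ shrink to a point $\bar x$. By (20), $f=f_i$ outside $U_i$. Hence, by (19) at stage $i+1$, the runs on $f$ and $f_{i+1}$ agree up to $x^{k_i+1}$. Since $\|\bar x-c_{i+1}\|\le R_{i+1}\le\Delta\sigma_i/4$, inequality (22) gives

$$\|x^{k_i+1}-\bar x\|\ge\Delta\sigma_i/4,\qquad\|x^{k_i}-\bar x\|\le(L+\Delta/4)\sigma_i .$$

Thus the run on $f$ does not converge Q-superlinearly to $\bar x$.

It remains to show that $f\in\mathcal F(q)$. Let $\beta=\lim\beta_i$. For $x\in U_i\setminus U_{i+1}$, put $\rho=\|x-c_{i+1}\|\ge R_{i+1}$. At such a point $f=\max\{h_i,h_{i+1}\}$, so (21) gives $f(x)=h_{i+1}(x)+O(\gamma_i\rho^2)$. Moreover,

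$$\|\bar x-c_{i+1}\|=O(\gamma_iR_{i+1}),\qquad\beta-\beta_{i+1}=O(\gamma_iR_{i+1}^2),\qquad\alpha_{i+1}-1=\gamma_i .$$

By (18), $f(x)=\beta+q(x-\bar x)+O(\gamma_i\rho^2)$, and $\rho/\|x-\bar x\|\to1$ as $i\to\infty$. This is the required expansion. □

## 7 Monotone Operators and Hilbert Spaces

The algorithm never uses $F$, so it applies to an inclusion $0\in T(x)$, where $T$ is maximal monotone on a Hilbert space $X$. We put $p=(I+T)^{-1}$ and $g=I-p$. Then (3) remains valid and $g(x)\in T(p(x))$ [3, Chapter 23].

**Theorem 5** *Let $0\in T(\bar x)$.*

*(i) If $X=\Re^n$, then $\{x^k\}$ converges to a zero of $T$. Theorem 2 remains valid, with (A) read for the inclusion.*

*(ii) Let $X$ be separable, and let $S$ be an injective compact linear operator on $X$. Run the algorithm with $\ell=0$ and the score $s(k,j)=r_j+\|S(w^k-w^j)\|$. Suppose that there is a positively homogeneous mapping $K:X\to X$ that takes weakly convergent sequences to norm convergent ones and satisfies*

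$$\|z-\bar x-K(v)\|=o(\|v\|)\quad\text{as }v\to0,\ \text{uniformly for }z\in T^{-1}(v). \tag{23}$$

*Then $\{x^k\}$ converges to $\bar x$ Q-superlinearly in norm.*

**Proof.** The function $F$ entered the proofs of Theorems 1 and 2 only through (8), which served to show that $g(x^{a_i})\to0$. In its place we use

$$\|p(x)-\bar x\|^2\le\|x-\bar x\|^2-\|g(x)\|^2,$$

a consequence of (3). By (9), $D_i=\|x^{a_i}-\bar x\|$ converges. If only finitely many $i$ are successful, then $D_{i+1}\le(D_i^2-\|g(x^{a_i})\|^2)^{1/2}+\delta_{a_i}$ for large $i$, so $g(x^{a_i})\to0$. This proves (i), and it shows that $r_k\to0$ in any Hilbert space.

For (ii), weak sequential compactness shows that $K$ is bounded on bounded sets. It also shows that $K(v^k)-K(\tilde v^k)\to0$ whenever the two sequences are bounded and $v^k-\tilde v^k\to0$ weakly. By (4) and (23),

$$(p^k-\bar x)/r_k=K(w^k)+o(1).$$

In particular, $\|x^k-\bar x\|=O(r_k)$.

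The sequence $\{Sw^k\}$ is relatively compact, so the proof of Lemma 1 gives $j_k\to\infty$ and $S(w^k-w^{j_k})\to0$. Since $S$ is injective, $w^k-w^{j_k}\to0$ weakly. Identity (11) now yields

$$y^k-\bar x=\mu_kr_k\big(K(w^k)-K(w^{j_k})+o(1)\big)=o(r_k).$$

For a large anchor $a$ the projection is therefore inactive, and $r_{a+1}\le2\|y^a-\bar x\|=o(r_a)$. Thus $a+1$ is again an anchor, and all late steps are secant steps. Since $r_k\le2\|x^k-\bar x\|$, the result follows. □

As an example, take $X=L^2(\Omega)$ with $\Omega$ bounded and open, and let $\phi\in X$. Let $T=\partial f$, where $f(u)=\int_\Omega(\frac12|\nabla u|^2-\phi u)$ for nonnegative $u\in H_0^1(\Omega)$ and $f=+\infty$ otherwise. The solution operator of this obstacle problem is Lipschitz continuous and directionally differentiable from $H^{-1}$ to $H_0^1$ [18]. Its difference quotients thus converge uniformly on compact sets. Since $L^2$ is compactly embedded in $H^{-1}$, its directional derivative at $\phi$ has the properties required of $K$. No strict complementarity is needed.

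## 8 Conclusion

One approximate proximal evaluation per iteration suffices for Q-superlinear convergence when the gradient of the Moreau–Yosida regularization has an injective directional derivative at the solution. This removes the generalized Hessians and the semismoothness assumption from the theorem of Fukushima and Qi, and it weakens BD-regularity. For the classes $\mathcal F(q)$ and deterministic methods using values of $F$ and $g$, injectivity is exactly the condition needed.

The results are asymptotic. The memory of the algorithm grows with $k$, and the bound in Theorem 3 deteriorates with the dimension. As in [9], the work inside each proximal subproblem is not counted. We have not treated nonisolated solutions in the rate analysis, and we do not claim that $m+1$ steps are optimal when $m\ge2$.
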